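\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[letterpaper, margin = 1in]{geometry}
\usepackage{mathtools, amssymb, amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\hypersetup{colorlinks = true, linkcolor = blue, citecolor = blue}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\define}{ \stackrel{\Delta}{=} }
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IT}{\mathcal{I}_T}

\title{Dimension-free Bounds on the Total Normalized Error in\\ Multiple-Model Adaptive Iterative Learning Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This article studies discrete-time Adaptive Iterative Learning Control when the parameters may change arbitrarily between iterations. The plant is linearly parameterized, is in companion form, and has a measured state. We construct a bank of estimation models, which grows with the data, and combine the models with weights that depend on the current regression vector. Each error is normalized by the Euclidean norm of that vector. Without disturbances, the sum of the absolute normalized identification errors is at most four times the total $\ell_1$ variation of the parameters, initial error included. The constant does not depend on the number of parameters, samples or iterations, and neither excitation nor a bound on the parameters is needed. The normalized tracking errors obey the same bound up to an arbitrarily small additive term, even if the control direction is unknown. Disturbances are admitted with a gain arbitrarily close to one, at the price of a larger constant. No deterministic estimator attains a constant below $1+\sqrt2$ in all dimensions. With $q$ parameters, the constant is at least of order $\sqrt q$ if the estimator is affine in the measurements, and at least of order $\log q$ if it settles on one estimate before seeing the regression vector.
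\end{abstract}

\section{Introduction} \label{sec:Introduction}

Iterative Learning Control (ILC) improves the execution of a finite task by using the records of earlier executions. In its adaptive form, what is carried between iterations is an estimate of the plant parameters at each sample. Chi, Hou and Xu \cite{CHX2008} showed in discrete time that the reference and the initial state may then change in every iteration.

Padmanabhan, Makam and George \cite{PMG2022} brought the method of multiple models, switching and tuning \cite{NB1997} to this setting. They tune a bank of models by a normalized gradient law, and switch between them once per iteration or at every sample. For iteration-invariant parameters, they show that the identification errors are square-summable. The benefit of the bank is shown by simulation. Three topics are left for later work: iteration-varying parameters, an unknown control direction, and second-level adaptation, in which a convex combination of the models replaces switching \cite{HN2012}.

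Two basic questions lie behind these topics. How much error must a learning controller accumulate when the plant keeps changing? And is there a guarantee that several models can give, and that no single estimate can?

Work on iteration-varying parameters usually assumes that they obey an internal model \cite{YXH2010, YC2021}, or absorbs their variation in a dead zone \cite{YL2017}. For arbitrary variation within a bounded set, projected gradient laws bound the sum of the \emph{squared} errors by the path length of the parameters times the size of the set \cite{HW2001}. A drift of $\nu$ per iteration then gives a mean error bound of order $\sqrt\nu$.

The best bounds known to us on the sum of the \emph{absolute} errors come from convex body chasing. Each measurement confines the parameter vector to a hyperplane, and the normalized error is at most the distance that the estimate travels to reach it. With $q$ parameters and $N$ measurements, the algorithms of Argue \emph{et al.} \cite{AGTG2021} and Sellke \cite{Sellke2020} bound the total distance by $O(\min\{q, \sqrt{q\log N}\})$ times the Euclidean path length of the parameters. Chasing has been applied to adaptive control in \cite{HLDY2021, YGW2023}. These bounds deteriorate with the size of the model even if only one parameter moves.

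We show that the dependence on both $q$ and $N$ can be removed. The contributions are the following, with all errors normalized by the Euclidean norm of the regression vector.
\begin{itemize}
\item A multiple-model estimator is given whose total absolute error, without disturbances, is at most $4$ times the sum of the total variations of the individual parameters. This holds for every sequence of nonzero regression vectors and in every dimension. Disturbances are admitted with gain $1+\varepsilon$ if $4$ is replaced by $\pi(1+\varepsilon)^2/(2\varepsilon)$ (Theorem \ref{thm:Ident}).
\item The bound is carried over to the tracking error of the plant of \cite{PMG2022}, up to an arbitrarily small additive term. The parameters may vary with the iteration, the control direction is unknown, and there is no growth condition on the nonlinearity. A second scheme learns along the time axis and the iteration axis together (Theorem \ref{thm:ILC}).
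\item Lower bounds are proved for deterministic estimators (Theorem \ref{thm:SM}). The best dimension-free constant is at least $1+\sqrt2$, and the order $1/\varepsilon$ cannot be improved. No dimension-free constant exists for an estimator that settles on one estimate before seeing the regression vector. For switching among finitely many gradient models, no finite constant exists even with two parameters.
\end{itemize}

Several ingredients are borrowed. We use the concave conjugate of a work function, and its average as an energy function, as in \cite{Sellke2020}. Generating models by adding a linear term to an accumulated cost is the device of the perturbed leader \cite{KV2005}. The product of squared cosines in \eqref{eq:Density}, which is insensitive to Euclidean shifts in every dimension, was used to construct foams in \cite{KORW2008}. The new ingredient is the weight \eqref{eq:Weight}, which depends on the current regression vector and converts this insensitivity into an error bound.

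Section \ref{sec:Formulation} states the problem. Section \ref{sec:SM} proves the lower bounds, and Section \ref{sec:MM} presents the multiple-model scheme and its analysis. Section \ref{sec:Examples} contains examples, and Section \ref{sec:Conclusion} lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_r$ for the $\ell_r$ norm, and $a_+ = \max\{a, 0\}$. For $\delta \geq 0$, the size of a number $a$ outside a dead zone is
$$ |a|_\delta \define (|a| - \delta)_+ , $$
so that $|a|_0 = |a|$. The $i$th coordinate vector is $\one_i$, and $\one_S = \sum_{i \in S}\one_i$. We use the convention $\infty \cdot 0 = 0$.

\section{Problem Formulation} \label{sec:Formulation}

Let $k \geq 1$ index the iterations and $t \in \IT = \{0, \ldots, T-1\}$ the samples. The plant is
\begin{align}
x_{i,k}(t+1) &= x_{i+1,k}(t), \qquad i = 1, \ldots, n-1, \nonumber\\
x_{n,k}(t+1) &= \theta_{1,k}^T(t)\xi(x_k(t)) + b_k(t)u_k(t) + d_k(t) + w_k(t) \nonumber\\
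&= \theta_k^T(t)\phi_k(t) + w_k(t). \label{eq:Plant}
\end{align}
The state $x_k(t) \in \R^n$ is measured, and $\xi : \R^n \to \R^p$ is known. The unknown parameter vector is $\theta_k(t) = [\theta_{1,k}^T(t), b_k(t), d_k(t)]^T$, the regression vector is $\phi_k(t) = [\xi^T(x_k(t)), u_k(t), 1]^T$, and $w_k(t)$ is a disturbance. The plant of \cite{PMG2022} is the case where $w = 0$ and $\theta_k(t)$ does not depend on $k$.

The reference state $x_{m,k}(t)$ obeys the same shift equations, with last component $x_{n,m,k}(t+1) = \rho_k(t)$ for a given signal $\rho_k(t)$. The tracking error is $e_k(t) = x_k(t) - x_{m,k}(t)$. Its components are delayed copies of the last one, $e_{n,k}$, apart from initial conditions.

The controller starts from an arbitrary guess, which we denote by $\theta_0(t)$. The \emph{total variation} of the parameters over $K$ iterations is
\begin{equation} \label{eq:Variation}
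V_K \define \sum_{k=1}^K \sum_{t \in \IT} \|\theta_k(t) - \theta_{k-1}(t)\|_1 .
\end{equation}
For iteration-invariant parameters, it is the error of the initial guess. The objective is to bound the accumulated tracking error by a fixed multiple of $V_K$. The controller is told neither $V_K$, nor which parameters change, nor when.

The bounds on normalized errors need no further hypothesis. The next assumption is used only to remove the normalization, and none of its constants is known to the controller.

\begin{assumption} \label{asm:Main}
The references, parameters and disturbances are bounded, $\xi$ is bounded on bounded sets, $x_k(0) = x_{m,k}(0)$ for all $k$, and $b_{\min} \define \inf_{k \geq 1,\, t} |b_k(t)| > 0$.
\end{assumption}

Underneath \eqref{eq:Plant} lies an \emph{identification problem}. Data are generated by
\begin{equation} \label{eq:Regression}
y_l = \theta_l^T\phi_l + w_l, \qquad \phi_l \in \R^q\setminus\{0\}, \qquad l = 1, 2, \ldots
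\end{equation}
An estimator starts from a guess $\theta_0$. At step $l$ it sees $\phi_l$, issues a prediction $\hat y_l$, and then sees $y_l$. Its \emph{gain} is the smallest $\Gamma \in [0, \infty]$ such that
\begin{equation} \label{eq:Gain}
\sum_{l=1}^N \frac{|y_l - \hat y_l|}{\|\phi_l\|} \leq \Gamma \sum_{l=1}^N \|\theta_l - \theta_{l-1}\|_1
\end{equation}
for every $N$ and all data with $w = 0$.

\begin{remark} \label{rem:Embed}
Lower bounds on the gain are also lower bounds for control. Take $T = 1$, $n = q$, $\xi(x) = x$ and $\rho = 0$, let $b = 1$ and $d = 0$ be known, and let $x_k(0) = x_{m,k}(0) = \phi_k$. Every controller is then an estimator, with $\hat y_k = -u_k(0)$, and its tracking error is $y_k - \hat y_k$.
\end{remark}

\section{Limits of a Single Estimate} \label{sec:SM}

This section shows what the familiar designs cannot achieve, and how far any design can go. All estimators considered here are deterministic.

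\subsection{Identification Laws}

We distinguish three classes.
\begin{itemize}
\item A \emph{gradient bank} has finitely many models, each tuned by
$$ \hat\theta_{j,l+1} = \hat\theta_{j,l} + \frac{\phi_l}{1 + \|\phi_l\|^2}\,(y_l - \hat\theta_{j,l}^T\phi_l), $$
and predicts with one of them, chosen by any rule. This is the law of \cite{PMG2022} when the input coefficient is known, so that no projection is needed.
\item An \emph{affine} estimator predicts $\hat y_l = c_{l,0} + \sum_{1 \leq i<l} c_{l,i}y_i$, with coefficients that depend only on the regression vectors. Gradient laws, least squares with a preassigned forgetting factor, and Kalman filters are affine.
\item A \emph{single-estimate} law predicts $\hat y_l = \hat\theta_l^T\phi_l$, where $\hat\theta_l$ is an arbitrary function of the data before step $l$. This includes every scheme that switches between models, or combines them, on the evidence of past errors alone.
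\end{itemize}

\subsection{Lower Bounds}

\begin{theorem} \label{thm:SM}
Let $q \geq 2$ be a power of two, and let $\theta_0 = 0$.
\begin{enumerate}
\item Every gradient bank has infinite gain.
\item Every affine estimator has gain at least $\sqrt q$.
\item Every single-estimate law has gain at least $\ln q - 1$.
\item Every estimator has gain at least $(1+\sqrt2)(1 - q^{-1/2})$.
\item Let $\varepsilon > 0$. Suppose that an estimator satisfies \eqref{eq:Gain} for all data \eqref{eq:Regression} once $(1+\varepsilon)\sum_{l \leq N} |w_l|/\|\phi_l\|$ is added to the right side. Then $\Gamma \geq 1/(8\varepsilon) - \varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part $i$ proves statement $i$. Throughout, the regression vectors have unit length, and the parameter is a constant $\theta$ with $\|\theta\|_1 \leq 1$.

\medskip \noindent \emph{Part 1: Gradient Banks.}
Take $\theta = a\one_1$, where $a \in (0,1]$ differs by at least some $c > 0$ from the first coordinate of every initial estimate. Each step multiplies all parametric errors by the same contraction $I - \phi_l\phi_l^T/2$. Fix $N$ and let $\epsilon = N^{-1/2}$. Presenting $\one_2, \ldots, \one_q$ sufficiently often brings the error of model $j$ to the form $c_j\one_1 + r_j$, with $|c_j| \geq c$ and $\|r_j\| \leq c\epsilon/2$.

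From then on, let $z$ be the current image of $\one_1$ under the further contractions, and choose $\phi_l$ with $\phi_l^Tz = \epsilon$. Each step lowers $\|z\|^2$ by less than $\epsilon^2$, so this can be done $N$ times. Each time, every model errs by at least $c\epsilon/2$. The total is at least $c\sqrt N/2$, and $N$ is arbitrary.

\medskip \noindent \emph{Part 2: Affine Estimators.}
Let $\phi_1, \ldots, \phi_q$ be the rows of a Hadamard matrix divided by $\sqrt q$, and draw $\theta$ uniformly from $\{\pm\one_1, \ldots, \pm\one_q\}$. The $y_l$ have mean zero, are uncorrelated, and satisfy $|y_l| = q^{-1/2}$. Hence
$$ \mathbb E|y_l - \hat y_l| \geq \sqrt q\;\mathbb E[y_l(y_l - \hat y_l)] = q^{-1/2}. $$
Summing over $l$ gives the claim.

\medskip \noindent \emph{Part 3: Single-Estimate Laws.}
Assume that the gain is finite, and fix $\epsilon \in (0,1)$. We maintain a set $S$, initially $\{1, \ldots, q\}$, such that $\theta = \one_i$ fits the data for every $i \in S$. While $|S| \geq 2$, proceed as follows.
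\begin{itemize}
\item If $\hat\theta_l^T\one_S \leq 1-\epsilon$, present $\phi_l = |S|^{-1/2}\one_S$ and $y_l = |S|^{-1/2}$. The error is at least $\epsilon/\sqrt q$, and $S$ is unchanged.
\item Otherwise, $\hat\theta_l^T\one_i \geq (1-\epsilon)/|S|$ for some $i \in S$. Present $\phi_l = \one_i$ and $y_l = 0$, and remove $i$ from $S$.
\end{itemize}
Since the gain is finite, the first alternative occurs only finitely often. The second therefore occurs for each of $|S| = q, \ldots, 2$, and the total error is at least $(1-\epsilon)\sum_{i=2}^q 1/i$. Let $\epsilon \to 0$.

\medskip \noindent \emph{Part 4: All Estimators.}
With $S$ as above, split $S$ into equal halves $S'$ and $S''$, and present $\phi_l = |S|^{-1/2}(\one_{S'} - \one_{S''})$. One of the two values $y_l = \pm|S|^{-1/2}$ causes an error of at least $|S|^{-1/2}$. Keep the corresponding half and repeat. The total error is at least
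$$ \sum_{i=1}^{\log_2 q}2^{-i/2} = (1+\sqrt2)(1 - q^{-1/2}). $$
The same binary tree gives the same constant in Kunisky's discrepancy bound \cite{Kunisky2023}.

\medskip \noindent \emph{Part 5: Disturbances.}
Let $\phi_l = \one_1$, and let $y_1, \ldots, y_N$ be independent random signs. The expected total error is at least $N$. Take $\theta = \pm\one_1$ according to the majority sign. Then $\sum_l|w_l| = N - |\sum_l y_l|$, and $\mathbb E|\sum_l y_l| \geq \sqrt{N/2}$ by Khintchine's inequality \cite{Szarek1976}. Therefore $\Gamma \geq \sqrt{N/2} - \varepsilon N$. Choose $N = \lceil 1/(8\varepsilon^2)\rceil$.
\end{proof}

By statements 2 and 3, a prediction with dimension-free gain must depend nonlinearly on the past measurements and also on the current regression vector. The next section obtains both from a bank of models.

\section{Multiple Estimation Models with a Dimension-free Gain} \label{sec:MM}

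Section \ref{sec:MM-1} defines the bank, its weights and the control law. Section \ref{sec:MM-2} proves the two main results.

\subsection{Control and Identification Laws} \label{sec:MM-1}

We begin with problem \eqref{eq:Regression}. There are two design constants: a dead zone $\delta \geq 0$, and a price $\lambda \in (0, 2/\pi) \cup \{\infty\}$ for misfit. In the absence of disturbances, one takes $\delta = 0$ and $\lambda = \infty$.

\subsubsection{The Models}

A candidate history of the parameters is a path $\vartheta = (\vartheta_0, \ldots, \vartheta_l)$ in $\R^q$ with $\vartheta_0 = \theta_0$. Its cost is
\begin{equation} \label{eq:Cost}
J_l(\vartheta) \define \sum_{i=1}^l \left[\|\vartheta_i - \vartheta_{i-1}\|_1 + \lambda\,\frac{|y_i - \vartheta_i^T\phi_i|_\delta}{\|\phi_i\|}\right].
\end{equation}
For $\lambda = \infty$, the second term imposes the constraints $|y_i - \vartheta_i^T\phi_i| \leq \delta$. For $g$ in the cube $Q = [-1,1]^q$, define
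\begin{equation} \label{eq:Value}
h_l(g) \define \min_\vartheta \left[J_l(\vartheta) - g^T\vartheta_l\right].
\end{equation}
This is a feasible linear program, in which $g$ enters only the objective. Its value is at least $-g^T\theta_0$, because $g^Tz \leq \|z\|_1$ for $g \in Q$. A polyhedron is the sum of a polytope and a cone, so one finite list of paths contains a minimizer for every $g \in Q$. In particular, $h_l$ is concave and piecewise affine on $Q$.

The models $\hat\theta_{j,l}$ used at step $l$ are the endpoints of the paths in such a list for $h_{l-1}$. If $J_{j,l}$ denotes the cost of path $j$, then
\begin{equation} \label{eq:Bank}
h_{l-1}(g) = \min_j \big[J_{j,l} - g^T\hat\theta_{j,l}\big].
\end{equation}
Let $Q_{j,l}$ be the set of $g \in Q$ at which $j$ is the smallest minimizing index. These sets partition $Q$.

\subsubsection{The Weights}

Define the probability density
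\begin{equation} \label{eq:Density}
P(g) \define \prod_{i=1}^q \cos^2(\pi g_i/2) \quad \text{on } Q, \qquad P(g) \define 0 \quad \text{outside } Q.
\end{equation}
For $\phi \neq 0$ and $v = \phi/\|\phi\|$, let
\begin{equation} \label{eq:Weight}
\omega_\phi(g) \define \min\left\{\int_0^\lambda P(g - sv)\,ds,\ \int_0^\lambda P(g + sv)\,ds\right\}.
\end{equation}
As $Q$ is convex, $\omega_\phi$ vanishes outside $Q$. It is positive in the interior of $Q$. The weights and the prediction are
\begin{equation} \label{eq:Predictor}
\alpha_{j,l}(\phi) \define \frac{\int_{Q_{j,l}}\omega_\phi}{\int_Q \omega_\phi}, \qquad
\hat y_l(\phi) \define \sum_j \alpha_{j,l}(\phi)\,\hat\theta_{j,l}^T\phi, \qquad \hat y_l \define \hat y_l(\phi_l).
\end{equation}
The weights are non-negative and sum to one. They are continuous in $\phi \neq 0$, and are unchanged when $\phi$ is multiplied by a nonzero number of either sign.

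\subsubsection{The Control Law}

The estimator can be attached to the plant \eqref{eq:Plant} in two ways, which correspond to the two switching schedules of \cite{PMG2022}.

\medskip \noindent \emph{Case 1.} Each sample $t$ has its own bank, with $q = p+2$, $l = k$ and initial guess $\theta_0(t)$. Its data are $\phi_k(t)$ and $x_{n,k}(t+1)$. The banks are updated between iterations.

\medskip \noindent \emph{Case 2.} One bank serves all samples and is updated after each of them, so that $l$ runs through the pairs $(k,t)$ in chronological order. Its parameter vector has $T+1$ blocks of size $p+2$. Block $t \in \IT$ belongs to sample $t$ and starts at $\theta_0(t)$. Block $T$ is shared and starts at zero. The regression vector at $(k,t)$ has $\phi_k(t)$ in blocks $t$ and $T$ and zeros elsewhere, so its norm is $\sqrt2\,\|\phi_k(t)\|$.

\medskip
In either case, let $\phi(u) = [\xi^T(x_k(t)), u, 1]^T$, and let $\hat x(u)$ be the prediction \eqref{eq:Predictor} of $x_{n,k}(t+1)$ under the input $u$. Fix a tolerance $\eta > 0$. The control $u_k(t)$ is any $u$ such that
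\begin{equation} \label{eq:Control}
|\hat x(u) - \rho_k(t)| \leq \frac{\eta}{2^kT}\,\|\phi(u)\|.
\end{equation}
Such an input always exists. Indeed, the properties of the weights show that the function $(\hat x(u) - \rho_k(t))/\|\phi(u)\|$ is continuous, and has limits $\bar b$ and $-\bar b$ as $u \to +\infty$ and $u \to -\infty$, for some number $\bar b$. If $\bar b \neq 0$, the function has a zero. If $\bar b = 0$, every sufficiently large $u$ satisfies \eqref{eq:Control}. Algorithm \ref{alg:MM} collects the steps.

\begin{algorithm}[t]
\caption{Operations at sample $t$ of iteration $k$.}
\label{alg:MM}
\begin{algorithmic}
\STATE Measure $x_k(t)$. Take the bank of sample $t$ (Case 1) or the common bank (Case 2).
\STATE Form the prediction $\hat x(u)$ as a function of the input. \hfill \COMMENT{\eqref{eq:Weight}, \eqref{eq:Predictor}}
\STATE Choose and apply $u_k(t)$. \hfill \COMMENT{\eqref{eq:Control}}
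\STATE Measure $x_{n,k}(t+1)$ and append the new term to the cost. \hfill \COMMENT{\eqref{eq:Cost}}
\STATE Rebuild the bank before its next use. \hfill \COMMENT{\eqref{eq:Value}, \eqref{eq:Bank}}
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis} \label{sec:MM-2}

Define
$$ \gamma_\infty \define 4, \qquad \gamma_\lambda \define \frac{1}{\lambda(1 - \pi\lambda/2)} \quad \text{for } 0 < \lambda < 2/\pi. $$

\begin{theorem} \label{thm:Ident}
For every $q$ and $N$, and for all sequences $\theta_l$, $w_l$ and $\phi_l \neq 0$ in \eqref{eq:Regression}, the estimator \eqref{eq:Predictor} satisfies
\begin{equation} \label{eq:Main}
\sum_{l=1}^N \frac{|y_l - \hat y_l|_\delta}{\|\phi_l\|} \leq \gamma_\lambda\left[\sum_{l=1}^N\|\theta_l - \theta_{l-1}\|_1 + \lambda\sum_{l=1}^N\frac{|w_l|_\delta}{\|\phi_l\|}\right].
\end{equation}
In particular:
\begin{enumerate}
\item With $\delta = 0$ and $\lambda = \infty$, its gain is at most $4$.
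\item With $\lambda = 2\varepsilon/(\pi(1+\varepsilon))$ for some $\varepsilon > 0$, the coefficient of the disturbance term is $1+\varepsilon$, and that of the variation is $\pi(1+\varepsilon)^2/(2\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are three parts. Part 1 shows that each measurement raises the $P$-average of $h_l$ by at least a weighted integral of the errors of the models. Part 2 bounds the total weight from below, independently of $q$. Part 3 sums over the measurements.

\medskip \noindent \emph{Part 1: The Effect of One Measurement.}

\noindent
Fix $l$, and write $v = \phi_l/\|\phi_l\|$ and $y^\pm = (y_l \pm \delta)/\|\phi_l\|$. For every $a \in \R^q$,
\begin{equation} \label{eq:Split}
\frac{|y_l - a^T\phi_l|_\delta}{\|\phi_l\|} = (y^- - v^Ta)_+ + (v^Ta - y^+)_+ .
\end{equation}
Let $s$ be a real number with $0 \leq s \leq \lambda$, and suppose that $g$ and $g + sv$ lie in $Q$. For every path $\vartheta$,
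\begin{align*}
J_l(\vartheta) - g^T\vartheta_l
&\geq J_{l-1}(\vartheta) + (g + sv)^T(\vartheta_l - \vartheta_{l-1}) + s(y^- - v^T\vartheta_l) - g^T\vartheta_l \\
&= J_{l-1}(\vartheta) - (g + sv)^T\vartheta_{l-1} + sy^- .
\end{align*}
Minimizing over $\vartheta$ gives the first inequality below. The second follows in the same way from the other term of \eqref{eq:Split}, provided that $g$ and $g - sv$ lie in $Q$:
\begin{equation} \label{eq:Shift}
h_l(g) \geq h_{l-1}(g + sv) + sy^-, \qquad h_l(g) \geq h_{l-1}(g - sv) - sy^+ .
\end{equation}

For $g \in Q_{j,l}$, let $z(g) = v^T\hat\theta_{j,l}$. By \eqref{eq:Bank}, $-z(g)$ is a supergradient of the concave function $h_{l-1}$ along the chord of $Q$ through $g$ with direction $v$. Hence $z$ is non-decreasing along that chord, and
\begin{equation} \label{eq:Slope}
h_{l-1}(g \pm sv) - h_{l-1}(g) = \mp\int_0^s z(g \pm rv)\,dr .
\end{equation}
Let $f_1 = (y^- - z)_+$ and $f_2 = (z - y^+)_+$ on $Q$, and extend both by zero.

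Fix $g \in Q$. By monotonicity, the set of real $r \in [0,\lambda]$ with $f_1(g + rv) > 0$ is either empty or a bounded interval containing $0$. Let $s$ be its right endpoint, or $0$ if it is empty. Then $g + sv \in Q$, and \eqref{eq:Shift} and \eqref{eq:Slope} give
$$ h_l(g) - h_{l-1}(g) \geq \int_0^s \big(y^- - z(g + rv)\big)\,dr = \int_0^\lambda f_1(g + rv)\,dr . $$
Symmetrically, $h_l(g) - h_{l-1}(g) \geq \int_0^\lambda f_2(g - rv)\,dr$. The first of these two lower bounds is zero unless $z(g) < y^-$, and the second is zero unless $z(g) > y^+$. At most one is nonzero, so
$$ h_l(g) - h_{l-1}(g) \geq \int_0^\lambda \big[f_1(g + rv) + f_2(g - rv)\big]\,dr . $$

Let $\Psi_l \define \int_Q h_lP$. Multiply the last inequality by $P(g)$, integrate, and translate the variable $g$ in each term:
\begin{align*}
\Psi_l - \Psi_{l-1} &\geq \int_Q \left[f_1(g)\int_0^\lambda P(g - rv)\,dr + f_2(g)\int_0^\lambda P(g + rv)\,dr\right]dg \\
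&\geq \int_Q (f_1 + f_2)\,\omega_{\phi_l}.
\end{align*}
By \eqref{eq:Split}, the value of $f_1 + f_2$ on $Q_{j,l}$ is the normalized error of model $j$. Put $c_l = \int_Q\omega_{\phi_l}$. Since $|\cdot|_\delta$ is convex,
\begin{equation} \label{eq:Increase}
\Psi_l - \Psi_{l-1} \geq c_l\sum_j\alpha_{j,l}(\phi_l)\,\frac{|y_l - \hat\theta_{j,l}^T\phi_l|_\delta}{\|\phi_l\|} \geq c_l\,\frac{|y_l - \hat y_l|_\delta}{\|\phi_l\|}.
\end{equation}

\medskip \noindent \emph{Part 2: The Total Weight.}

\noindent
We show that $c_l \geq 1/\gamma_\lambda$. The function $U = \sqrt P$ is Lipschitz on $\R^q$, and equals $\prod_i\cos(\pi g_i/2)$ on $Q$. We have $\int(\partial_iU)^2 = \pi^2/4$. For $i \neq i'$, we have $\int\partial_iU\,\partial_{i'}U = 0$, because the integrand is odd in $g_i$. As $v$ is a unit vector,
\begin{equation} \label{eq:Fisher}
\int U^2 = 1, \qquad \int(\partial_vU)^2 = \frac{\pi^2}{4}.
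\end{equation}
This is the step at which the dimension disappears.

First let $\lambda < 2/\pi$. By \eqref{eq:Fisher} and the Cauchy--Schwarz inequality, $\int|\partial_vP| = 2\int U|\partial_vU| \leq \pi$. Thus, for $s \geq 0$,
$$ \int\min\{P(g - sv), P(g + sv)\}\,dg = 1 - \frac12\int|P(g - sv) - P(g + sv)|\,dg \geq 1 - \pi s . $$
The minimum of two integrals is at least the integral of the minimum. Therefore
$$ c_l \geq \int_0^\lambda(1 - \pi s)\,ds = 1/\gamma_\lambda . $$

Now let $\lambda = \infty$. Let $\mathrm{Ai}$ be the Airy function. The largest zero of $\mathrm{Ai}'$ is $-a_0$, where $a_0 = 1.01879\ldots$, and $\mathrm{Ai}$ is positive on $[-a_0,\infty)$ \cite[\S9.9]{NIST2010}. So $\psi(s) = \mathrm{Ai}(|s| - a_0)$ is a positive $C^2$ solution of $\psi'' = (|s| - a_0)\psi$ on $\R$. For a compactly supported Lipschitz function $F$, integration by parts gives
$$ \int\left[F'^2 + (|s| - a_0)F^2\right]ds = \int\psi^2\big((F/\psi)'\big)^2\,ds \geq 0 . $$
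After a translation by $m \in \R$ and a dilation by $\tau > 0$, this becomes
\begin{equation} \label{eq:Airy}
\int|s - m|\,F^2\,ds \geq a_0\tau\int F^2\,ds - \tau^3\int F'^2\,ds .
\end{equation}
For $g_0 \perp v$, take $F(s) = U(g_0 + sv)$, and let $m$ be a median of the measure $F^2\,ds$. By \eqref{eq:Weight}, $\omega_{\phi_l}(g_0 + sv)$ is the mass of this measure to the left of $s$ when $s \leq m$, and the mass to the right of $s$ when $s \geq m$. Hence
$$ \int\omega_{\phi_l}(g_0 + sv)\,ds = \int|s - m|\,F^2\,ds . $$
Apply \eqref{eq:Airy}, integrate over $g_0$, and use \eqref{eq:Fisher}. This gives $c_l \geq a_0\tau - \pi^2\tau^3/4$. With $\tau = 0.37$, we obtain $c_l \geq 0.3769 - 0.1250 > 1/4$.

\medskip \noindent \emph{Part 3: Summation.}

\noindent
Let $\theta$ denote the true path, and consider the energy function $\mathcal E_l \define J_l(\theta) - \Psi_l$. The bracket in \eqref{eq:Main} is $J_N(\theta)$, and we may assume that it is finite. The density $P$ has mean zero. Since $h_0(g) = -g^T\theta_0$, we have $\Psi_0 = 0$. Since $h_N(g) \leq J_N(\theta) - g^T\theta_N$, we have $\mathcal E_N \geq 0$. Summing \eqref{eq:Increase} and using Part 2,
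$$ \frac{1}{\gamma_\lambda}\sum_{l=1}^N\frac{|y_l - \hat y_l|_\delta}{\|\phi_l\|} \leq \Psi_N \leq J_N(\theta). $$
This is \eqref{eq:Main}. Statements 1 and 2 follow by substitution.
\end{proof}

\begin{remark}
Take $\delta = 0$, $\lambda = \infty$ and $w = 0$, and measure the variation in the $\ell_r$ norm, $1 \leq r \leq \infty$. By H\"older's inequality, the same estimator has gain at most $4q^{1-1/r}$. Among deterministic estimators, this is optimal within the factor $4$, for all $r$ at once. To see this, let $\theta_0 = 0$, present $\one_1, \ldots, \one_q$, and choose each entry of $\theta \in \{\pm1\}^q$ at distance at least $1$ from its prediction. For $r = 2$, the bound $4\sqrt q$ removes the factor $\sqrt{\log N}$ from the bound on identification errors implied by \cite{AGTG2021, Sellke2020}.
\end{remark}

\begin{remark}
The middle term of \eqref{eq:Increase} shows that \eqref{eq:Main} also holds in expectation, for any fixed data, if one predicts with a single model drawn with the probabilities $\alpha_{j,l}(\phi_l)$. This requires one sample $g$ from the density proportional to $\omega_{\phi_l}$, and one linear program. For identification, the bank therefore need not be listed.
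\end{remark}

We return to the plant. Define
$$ W_K \define \sum_{k=1}^K\sum_{t \in \IT}\frac{|w_k(t)|_\delta}{\|\phi_k(t)\|}. $$
Case 2 can attribute a change in the parameters to either axis, and its variation is
\begin{equation} \label{eq:TwoAxes}
V_K^* \define \inf\sum_{k=1}^K\sum_{t \in \IT}\Big[\|\theta'_k(t) - \theta'_{k-1}(t)\|_1 + \|\theta''_k(t) - \theta''_k(t-1)\|_1\Big].
\end{equation}
The infimum is over all decompositions $\theta_k(t) = \theta'_k(t) + \theta''_k(t)$ for $1 \leq k \leq K$. The conventions are $\theta'_0(t) = \theta_0(t)$, $\theta''_1(-1) = 0$, and $\theta''_k(-1) = \theta''_{k-1}(T-1)$ for $k \geq 2$. Taking $\theta'' = 0$ shows that $V_K^* \leq V_K$. Finally, let
$$ R_K \define \begin{cases} \gamma_\lambda(V_K + \lambda W_K) + \eta & \text{in Case 1,} \\ \gamma_\lambda(\sqrt2\,V_K^* + \lambda W_K) + \eta & \text{in Case 2.} \end{cases} $$
For instance, if $|w_k(t)| \leq \delta$ and $\lambda = \infty$, then $R_K = 4V_K + \eta$ in Case 1.

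\begin{theorem} \label{thm:ILC}
For the plant \eqref{eq:Plant}, the identification law \eqref{eq:Predictor} and the control law \eqref{eq:Control} have the following properties in either case.
\begin{enumerate}
\item For all parameters, references, initial states and disturbances, and for every $K$,
$$ \sum_{k=1}^K\sum_{t \in \IT}\frac{|e_{n,k}(t+1)|_\delta}{\|\phi_k(t)\|} \leq R_K . $$
\item Under Assumption \ref{asm:Main}, for every $K$,
$$ \sum_{k=1}^K\min\Big\{1,\ \sum_{t \in \IT}|e_{n,k}(t+1)|_\delta\Big\} \leq B\,R_K . $$
The constant $B$ is given in \eqref{eq:B}. It depends only on $\delta$, $b_{\min}$ and bounds on the plant near the references, and has no other dependence on $T$.
\item If Assumption \ref{asm:Main} holds and $\sup_K R_K < \infty$, then the states and inputs are bounded, and $\sum_k\sum_t|e_{n,k}(t+1)|_\delta < \infty$. For $\delta = 0$, this means that the tracking error is absolutely summable over the iterations.
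\end{enumerate}
\end{theorem}

\begin{proof}
Again, Part $i$ proves statement $i$.

\medskip \noindent \emph{Part 1: Normalized Errors.}

\noindent
With $u = u_k(t)$, the tracking error splits as
$$ e_{n,k}(t+1) = \big[x_{n,k}(t+1) - \hat x(u)\big] + \big[\hat x(u) - \rho_k(t)\big]. $$
We use $|a + a'|_\delta \leq |a|_\delta + |a'|$. By \eqref{eq:Control}, the second bracket contributes at most $\eta$ to the sum in statement 1. The first bracket is the identification error. Theorem \ref{thm:Ident} holds for every data sequence, and hence for the one produced in closed loop.

In Case 1, apply that theorem to each bank and sum over $t$. In Case 2, take any decomposition in \eqref{eq:TwoAxes}. Consider the stacked parameter that, at step $(k,t)$, has $\theta'_k(t')$ in each block $t' \in \IT$ and $\theta''_k(t)$ in block $T$. It generates the observed data with the disturbance $w_k(t)$, and its variation is the sum in \eqref{eq:TwoAxes}. Apply Theorem \ref{thm:Ident}, multiply by $\sqrt2$, and take the infimum over decompositions.

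\medskip \noindent \emph{Part 2: Removal of the Normalization.}

\noindent
Define
\begin{equation} \label{eq:B}
B \define 1 + \frac{1+\delta}{b_{\min}} + \sup\left[\|\xi(x)\| + \frac{|\theta_{1,k}^T(t)\xi(x) + d_k(t) + w_k(t) - \rho_k(t)|}{b_{\min}}\right].
\end{equation}
The supremum is over all $k \geq 1$, $t$ and $x$ with $\|x - x_{m,k}(t)\|_\infty \leq 1+\delta$. It is finite by Assumption \ref{asm:Main}.

Fix $k$, and write $E(t) = |e_{n,k}(t+1)|_\delta$. Suppose that $E(t') \leq 1$ for all $t' < t$. Since $e_k(0) = 0$, this implies $\|e_k(t)\|_\infty \leq 1+\delta$. Solve \eqref{eq:Plant} for $u_k(t)$, and use $|e_{n,k}(t+1)| \leq (1+\delta)\max\{1, E(t)\}$. The result is
\begin{equation} \label{eq:Local}
\|\phi_k(t)\| \leq 1 + \|\xi(x_k(t))\| + |u_k(t)| \leq B\max\{1, E(t)\}.
\end{equation}
If $E(t) \leq 1$ throughout the iteration, \eqref{eq:Local} gives $E(t) \leq BE(t)/\|\phi_k(t)\|$ for every $t$. Otherwise, it gives $1 \leq BE(t)/\|\phi_k(t)\|$ at the first $t$ with $E(t) > 1$. In both situations,
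$$ \min\Big\{1, \sum_tE(t)\Big\} \leq B\sum_t\frac{E(t)}{\|\phi_k(t)\|}. $$
Sum over $k$ and use Part 1.

\medskip \noindent \emph{Part 3: Boundedness and Summability.}

\noindent
By Part 2, only finitely many iterations have $\sum_tE(t) > 1$, and these involve finitely many signal values. Over the remaining iterations, the errors $E(t)$ have a finite sum, the state stays within $1+\delta$ of the reference in each coordinate, and $|u_k(t)| \leq B$ by \eqref{eq:Local}.
\end{proof}

\begin{remark}
Under persistent variation, \eqref{eq:Control} may call for a large input in some iterations. Prior knowledge prevents this. Suppose that $b_k(t) > 0$, and that the input giving zero error is known to lie in $[-\bar u, \bar u]$. Apply a zero of $\hat x(u) - \rho_k(t)$ in this interval if there is one. If the function is positive on the whole interval, apply $-\bar u$. Then $x_{n,k}(t+1) \leq \rho_k(t) < \hat x(-\bar u)$, so the tracking error is no larger in magnitude than the identification error. If the function is negative, apply $\bar u$. Theorem \ref{thm:ILC} holds for this saturated law with $\eta = 0$.
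\end{remark}

To summarize, the bank holds one model for each linear perturbation of the cost. The models are weighted only when the regression vector is known, so the obstruction of Theorem \ref{thm:SM} does not apply. A single energy function then accounts for the initial error, jumps, drift and disturbances.

\section{Examples} \label{sec:Examples}

The examples below are analytical, and each uses the independence of the dimension. We take $\delta = 0$ throughout.

\subsection{Example 1: A Load that Changes between Iterations}

Let $w = 0$ and $\theta_k(t) = \theta^\circ(t) + \kappa_k$. The profile $\theta^\circ(t)$ repeats, while the offset $\kappa_k$ is arbitrary. Put $\kappa_0 = 0$ and $\lambda = \infty$. In Case 2, the decomposition $\theta' = \theta^\circ$, $\theta'' = \kappa$ gives
$$ R_K \leq 4\sqrt2\left[\sum_{t \in \IT}\|\theta^\circ(t) - \theta_0(t)\|_1 + \sum_{k=1}^K\|\kappa_k - \kappa_{k-1}\|_1\right] + \eta . $$
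Each change of load is charged once, whereas $V_K$ charges it at all $T$ samples. The controller is not told that the parameters have this structure. Estimates from the two axes are also fused in the self-tuning regulator of Beigi \cite{Beigi2026}, by a different method.

\subsection{Example 2: A Nonlinearity with Infinitely Many Parameters}

Let $x_k(t+1) = f_{k,t}(x_k(t)) + u_k(t)$, where each $f_{k,t}$ is an unknown $2\pi$-periodic function. Expand $f = \sum_{i \geq 1}f^{(i)}\chi_i$ in the functions $(\chi_i) = (1, \cos x, \sin x, \cos 2x, \ldots)$. Fix $s > 1/2$, and set
$$ \|f\|_{(s)} = \sum_i i^s|f^{(i)}|, \qquad \zeta = \sum_i i^{-2s}, \qquad V(t) = \sum_{k=1}^K\|f_{k,t} - f_{k-1,t}\|_{(s)}, $$
with $f_{0,t} = 0$. At sample $t$ of iteration $k$, use the regression vector with entries $i^{-s}\chi_i(x_k(t))$, $i \leq k^2$, and apply $u_k(t) = \rho_k(t) - \hat y_k$. The initial guess is zero, and the regression vector has norm between $1$ and $\sqrt\zeta$.

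A coordinate that has not yet been used does not affect the prediction, because $h_l$ does not depend on it and $P$ is a product. Over $K$ iterations, the law is therefore that of Theorem \ref{thm:Ident} with $q = K^2$ and parameters $i^sf_{k,t}^{(i)}$. The omitted terms form a disturbance of size at most $k^{-2s}V(t)$. With $\lambda = 1/\pi$, we obtain
$$ \sum_{k=1}^K|e_k(t+1)| \leq 2\sqrt\zeta\,(\pi + \zeta)\,V(t) $$
for all references and initial states. In particular, an iteration-invariant nonlinearity in a Sobolev space $H^r$ with $r > 1$ is learned with finite total error, on choosing $1/2 < s < r - 1/2$. Some such smoothness is needed: for online prediction of Lipschitz functions of one variable, the worst-case total absolute error is unbounded \cite{DMM2026}.

\subsection{Example 3: A Single Long Run}

Let $x(t+1) = A(t)x(t) + u(t)$, with $x, u \in \R^n$ and $A(t)$ unknown. Run one estimator for each row of $A(t)$ along the time axis, with $\phi = x(t)$, $\lambda = \infty$ and initial guess $A(-1)$. Let $u(t)$ cancel the predictions, and set $u(t) = 0$ if $x(t) = 0$. As long as the state is nonzero, Theorem \ref{thm:Ident} gives
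$$ \sum_{t=0}^{N-1}\frac{\|x(t+1)\|}{\|x(t)\|} \leq 4N\nu_N, \qquad \nu_N \define \frac1N\sum_{t=0}^{N-1}\sum_{i,j}|A_{ij}(t) - A_{ij}(t-1)| . $$
By the inequality of arithmetic and geometric means, $\|x(N)\| \leq (4\nu_N)^N\|x(0)\|$. The state thus decays exponentially whenever $\limsup_N\nu_N < 1/4$, for every $n$ and with no bound on $A(t)$. For deterministic controllers, the number $1/4$ cannot be raised above $1$. Already for $n = 1$, one of the two choices $A(t) = A(t-1) \pm 1$ gives $|x(t+1)| \geq |x(t)|$.

\section{Concluding Remarks} \label{sec:Conclusion}

For linearly parameterized plants in companion form with measured state, the total normalized tracking error can be held to a universal multiple of the total variation of the parameters, plus a disturbance term and an arbitrarily small tolerance. No excitation, internal model or knowledge of the control direction is required. The result also gives multiple models a precise role. A deterministic law that reduces its bank to one estimate before seeing the regression vector cannot have a dimension-free gain, while a law that weights the bank afterwards can.

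Two questions remain. The best dimension-free gain lies between $1+\sqrt2$ and $4$, and we have not determined it. Also, the linear program \eqref{eq:Value} grows with the number of measurements, and the bank may be very large. We do not know whether a recursive law, with memory polynomial in $q$ and independent of the number of measurements, can have a dimension-free gain.

\end{document}
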